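## Letter

Claude

*Autonomous unpublished manuscript*

# When Exact Fixed-Time Nash Equilibrium Seeking Survives Communication Delay in Strongly Monotone Games

Dear Editor,

This letter determines when a Nash equilibrium (NE) can be reached exactly in a fixed time if messages are delayed or event-triggered. We treat strongly monotone games with scalar actions and an NE in a known box. Each player learns its cost only locally, along its estimate of the action profile, and this estimate traces a curve of σ-finite length. The answer depends only on the graph that records whose costs depend on whose actions. If this graph contains what we call a knot, every deterministic, measurable algorithm with delayed or Zeno-free event-triggered communication misses the NE of some smooth game at all times. Otherwise, exact fixed-time seeking is possible, using messages that carry whole curves. We also find the best rate that remains under delay and bounded speed. It is doubly exponential, and we give its exponent exactly.

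In consensus-based NE seeking [1], each player evaluates its gradient at a local estimate. Sun *et al.* [2] made this scheme exact in a fixed time and named an event-triggered version as future work. Prescribed-time designs appear in [3], [4]. The protocol of [2] exchanges estimates continuously and without delay, and weaker communication typically comes with weaker guarantees. For example, the event-triggered scheme of [5] reaches a neighborhood of the NE, and the delay-tolerant schemes of [6], [7] converge asymptotically. We ask whether this gap is due to the designs or to the problem.

The closest negative result we know is that of Yu and Chen [8], who found Zeno behavior in a class of event-triggered finite-time consensus protocols. It concerns particular triggering rules. Lower bounds for general algorithms have been derived from limits on what a channel can carry [9], [10]. Here the messages are unrestricted and the obstruction is geometric: an estimate explores only a curve, while the part of a cost function that may turn out to matter is a surface.

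There are two contributions, both in the model just described. First, we give a necessary and sufficient graph condition for exact seeking. For undirected interactions it says that the graph is a forest. In particular, the exactness in [2] cannot be kept for general games with three or more players. Second, we determine the optimal rate for every interaction digraph, all positive link delays, and every finite order of smoothness. The lower bounds adapt the hidden-perturbation method of information-based complexity [11]. The exact algorithm combines the response passing of [12] with a graph contraction like that of [13].

**Preliminaries:** Let $V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ has an action $x_i\in\mathbb R$ and a cost $J_i$, and $G_i=\partial J_i/\partial x_i$. The *interaction digraph* $\mathcal I$ has an edge $j\to i$, $j\ne i$, if $J_i$ is allowed to depend on $x_j$. The vector $\pi_ix$ collects $x_i$ and the actions of the in-neighbors of $i$. A cube is a closed ball in the maximum norm.

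Assumption 1: Fix $0<m<L$ and an integer $k\ge1$, and put $\kappa=L/m$. The game belongs to the class $\mathcal F_k$ of games on $\mathcal I$ with the following properties. Each $J_i$ is $C^{k+1}$. The map $G$ is $m$-strongly monotone and $L$-Lipschitz, and its partial derivatives of order $k$ are bounded by $L$. The NE $x^*$, which is the unique zero of $G$, lies in $[-1,1]^N$.

For $k=1$ these are the conditions of [2], together with a known range for the NE.

Assumption 2: Player $i$ moves $x_i(t)$ and an estimate $y_i(t)\in\mathbb R^N$, whose initial entries lie in $[-1,1]$ and do not depend on the game. Besides messages, it observes only the germ of $J_i$ at $y_i(t)$, which includes all derivatives there. The algorithm is deterministic and Borel measurable in the game. Its trajectories are continuous and trace sets of σ-finite length.

An algorithm has *unit speed* if all $x_i$ and all entries of the $y_i$ are 1-Lipschitz in time.

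Assumption 3: Messages have arbitrary content and follow one of two models.

In the *delayed model*, the communication digraph is strongly connected and its links have constant positive delays. It need not be related to $\mathcal I$. Let $d_{ji}$ be the least total delay from $j$ to $i$, with $d_{ii}=0$ and $D=\max d_{ji}$. Causality then means the following.

(C) Fix $i$, $t$ and the run of a game $J$. If $J'_j=J_j$ near $y_j(s)$ for all $j$ and all $0\le s\le t-d_{ji}$, then the run of $J'$ has the same $x_j(s)$ and $y_j(s)$ for these $j$ and $s$.

In the *event-triggered model*, $D=0$, but messages are sent only at event times $0=t_0\le t_1\le\cdots$ chosen by the players. Integer times are counted as events. At an event, all past observations may be shared. Each player then follows a *plan* until the next event. A plan is a trajectory as in Assumption 2 on a compact time interval. Causality now means the following.

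(E) Fix $n$ and the run of $J$. Consider the games $J'$ with $J'_j=J_j$ near $y_j(s)$ for all $j$ and all $s\le t_n$. Their runs and event times agree with those of $J$ up to $t_n$, and the next plan of player $i$ depends only on $J'_i$.

A run is *Zeno-free* if $t_n\to\infty$. By (C), every delayed algorithm satisfies (E) with $t_n=n\min_{j\neq i}d_{ji}$.

Definition 1: A set $S\subseteq V\setminus\{i\}$ is a *fan into $i$* if $\mathcal I$ contains directed paths to $i$, one from each member of $S$, that are disjoint except at $i$. A *knot* is a nonempty set $U\subseteq V$ together with a fan $S_i\subseteq U$ into each $i\in U$, where $|S_i|\ge2$.

Remark 1: An undirected graph has a knot if and only if it has a cycle. A cycle is a knot. In a rooted forest, all paths from $U$ to a deepest member of $U$ pass through its parent.

For $X\subseteq V\setminus\{i\}$, let $\partial X$ be the set of members of $X$ that have an out-neighbor outside $X$.

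Lemma 1 (Menger; Perfect [14]): The fans into $i$ are the independent sets of a matroid. The rank of $A$ is $\min\{|\partial X|:A\subseteq X\subseteq V\setminus\{i\}\}$.

The function $|\partial X|$ is submodular. Indeed, it equals $|X|$ minus the number of vertices that lie in $X$ together with all their out-neighbors, and that number is supermodular.

Lemma 2 (cf. [15]): Arbitrarily close to $\frac{m+L}{2}I$ there is a matrix $H$, with $H_{ij}=0$ unless $j=i$ or $j\to i$, that has the following property. For every fan $S$ into any $i$, there is a set $S'$ of $|S|$ in-neighbors of $i$ such that $z\mapsto((Hz)_{V\setminus S},z_{S'})$ is invertible.

Proof: Remove $i$ from the paths of the fan, and let $S'$ be the set of their last vertices. Match each row $v\notin S$ with the column of its predecessor if $v$ is on a path, and with column $v$ otherwise. This matches $V\setminus S$ perfectly with $V\setminus S'$. The corresponding minor is therefore a nonzero polynomial in the free entries of $H$. Finitely many such polynomials are all nonzero on a dense set. ■

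Fix such an $H$, close enough that the quadratic games with $G(x)=H(x-c)$, $c\in(-1,1)^N$, stay in $\mathcal F_k$ under small perturbations. To perturb them, take a smooth $\chi$ that equals 1 near the unit cube and is supported inside the cube of radius 2. Put

$$B_{j,c,h}(x)=(x_j-c_j)\,\chi\big((\pi_jx-c)/h\big).$$

This function vanishes unless $\pi_jx$ is in the cube of radius $2h$ about $c$. On the cube of radius $h$ we have $\partial B_{j,c,h}/\partial x_j=1$. Its derivatives of order $p$ are $O(h^{1-p})$.

**Main results:** We first settle when exactness is possible.

Theorem 1: Let Assumptions 1–3 hold.

(a) If $\mathcal I$ has no knot, there is a unit-speed algorithm such that, for every game in $\mathcal F_k$,

$$x(t)=x^*\quad\text{for all } t\ge T_{\max}=N(22\kappa^3+D)+2.$$

It makes $N$ broadcasts at predetermined times, each containing a Lipschitz curve.

(b) If $\mathcal I$ has a knot, then for every algorithm there is a $C^\infty$ game in $\mathcal F_k$ such that $x(t)\ne x^*$ for all $t<\sup_nt_n$. Thus, in the delayed model or in a Zeno-free run, the actions never reach the NE.

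Proof of (a): Call a *restricted equilibrium* of a group of players its equilibrium on $[-1,1]$ with all other actions frozen. By strong monotonicity, it is unique and $\kappa$-Lipschitz in the frozen actions.

We maintain a set $Z$ of solved players. It is closed under taking in-neighbors, and $x^*_Z$ is known to everyone. The other players are partitioned into clusters. Each cluster $K$ has a root and satisfies three conditions.

1. Every member is reachable from the root within $K$.
2. Members other than the root have in-neighbors only in $K\cup Z$.
3. Everyone knows the curve $\phi_K:[-1,1]\to[-1,1]^K$. Here $\phi_K(u)$ consists of the root action $u$ and the restricted equilibrium of the other members, given $u$ and $x_Z^*$.

Each $\phi_K$ is $2\kappa$-Lipschitz. Initially $Z$ is empty and the clusters are singletons.

If every root had in-neighbors in two clusters other than its own, the roots would form a knot by condition 1. Hence some root $i$, of a cluster $K$, has in-neighbors in at most one other cluster $K'$. This choice depends only on $\mathcal I$. Define

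$$g(u,s)=G_i\big(\phi_K(u),\phi_{K'}(s),x_Z^*\big),$$

omitting $\phi_{K'}$ if there is no such cluster.

Compare the profiles $x,x'$ given by $(u,s)$ and $(u',s)$. Each member $j\neq i$ of $K$ satisfies $(G_j(x)-G_j(x'))(x_j-x_j')\le0$ by its equilibrium condition. Strong monotonicity therefore gives

$$\big(g(u,s)-g(u',s)\big)(u-u')\ge m(u-u')^2.$$

Also, $g$ is $2\kappa L$-Lipschitz in $s$. So the minimizer $u(s)$ of $|g(\cdot,s)|$ on $[-1,1]$ is $2\kappa^2$-Lipschitz, and $g(u,s)$ has the sign of $u-u(s)$ whenever $u\ne u(s)$.

Player $i$ moves its estimate to the profile given by $(u,s)=(0,-1)$, which takes time at most 2. It then keeps its estimate at the profile given by $(u,s)$ and applies

$$\dot u=-\frac1{2\kappa}\,\mathrm{sign}\,g(u,s),$$

in the Filippov sense and stopped at $\pm1$. It holds $s=-1$ for time $4\kappa$, by which time $u=u(-1)$. It then raises $s$ to 1 at speed $1/(8\kappa^3)$. The target $u(s)$ moves at speed at most $1/(4\kappa)$, so $u=u(s)$ throughout. All of this has unit speed and takes time at most $22\kappa^3$. Player $i$ then broadcasts $u(\cdot)$.

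If $K'$ exists, merge $K$ into it, with the new curve $(\phi_K(u(s)),\phi_{K'}(s))$. Conditions 1–3 persist. Otherwise $u(s)$ is a constant $u$, and $\phi_K(u)$ is the restricted equilibrium of $K$ given $x^*_Z$. It equals $x_K^*$, and we add $K$ to $Z$.

Each stage removes one root. After $N$ stages everyone knows $x^*$, and the actions move there in time at most 2.

Proof of (b): Fix a knot $(U,(S_i))$. We construct smooth games $J^n\in\mathcal F_k$, with equilibria $x^n\in(-1,1)^N$, such that:

- $G^n(x)=H(x-x^n)$ near $x^n$;
- in the run of $J^n$, $\pi_iy_i(s)\ne\pi_ix^n$ for all $i\in U$ and $s\le t_n$.

A quadratic game with a generic $x^0$ serves as $J^0$.

Given $J^n$, choose $h$ so small that, for each $i\in U$, the cube $Q_i^n$ of radius $2h$ about $\pi_ix^n$ misses $\pi_iy_i([0,t_n])$. If $n\ge1$, require also that it lie in $Q_i^{n-1}$. For $\theta\in\mathbb R^U$, extended by zero to $V$, put

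$$J_i^\theta=J_i^n-\theta_iB_{i,\pi_ix^n,h}.$$

For small $\theta$, this game has the NE $x^\theta=x^n+H^{-1}\theta$, and $G^\theta(x)=H(x-x^\theta)$ near it. By (E), its run agrees with that of $J^n$ up to $t_n$, and the next plan of player $i$ depends only on $\theta_i$.

Fix $i\in U$ and all $\theta_j$ with $j\notin S_i$. This fixes $\theta_i$, and hence the plan of $i$. By Lemma 2, the map $\theta_{S_i}\mapsto x^\theta_{S_i'}$ is an affine bijection between spaces of dimension at least two. The planned estimate has σ-finite length, so its projection to the coordinates $S_i'$ is a null set. By Fubini's theorem, for almost every small $\theta$, no player $i\in U$ plans to visit $\pi_ix^\theta$.

Likewise, $\theta\mapsto x^\theta$ is affine and injective, and $|U|\ge3$. So for almost every small $\theta$, the point $x^\theta$ is outside the compact set $x([0,t_n])$. Choose such a $\theta$, with each $\pi_ix^\theta$ in the interior of $Q_i^n$, and put $J^{n+1}=J^\theta$. Both inductive properties hold.

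The successive $\theta$ can be taken as small as we wish. We make the games converge, with all derivatives, to a game $J^\infty\in\mathcal F_k$. We also keep the total displacement of the NE after stage $n+1$ below the distance from $x^{n+1}$ to $x([0,t_n])$, for every $n$.

The cubes are nested, so $J_i^\infty=J_i^n$ near $y_i([0,t_n])$. By (E), the run of $J^\infty$ agrees with that of $J^n$ up to $t_n$. Its NE $\lim x^n$ lies in none of the sets $x([0,t_n])$. ■

We turn to the best rate in the delayed model. Let $\lambda^*$ be the infimum of all $\lambda>0$ for which some knot admits weights $b_i>0$ with

$$(|S_i|-1)\,b_i\ \ge\ k\sum_{j\in S_i}e^{-\lambda d_{ji}}\,b_j\qquad(i\in U).\tag{1}$$

Then $\lambda^*=\infty$ exactly when there is no knot. Applying (1) at the smallest weight shows that $\lambda^*>0$. Two more lemmas are needed.

Lemma 3: If $0<\mu<\lambda^*$, there is $b\in(0,\infty)^N$ such that, for every $i$ and every fan $S$ into $i$,

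$$(|S|-1)\,b_i<k\sum_{j\in S}e^{-\mu d_{ji}}\,b_j.\tag{2}$$

Proof: For $|S|\le1$, (2) is automatic. Take $\mu'\in(\mu,\lambda^*)$. Let $\Phi_i(b)$ be the minimum of $\frac{k}{|S|-1}\sum_{j\in S}e^{-\mu'd_{ji}}b_j$ over the fans into $i$ with $|S|\ge2$, where $\min\emptyset=\infty$. Starting from $b^0=\mathbf 1$, set

$$b_i^{n+1}=\min\big\{b_i^n+1,\ \max\{1,\Phi_i(b^n)\}\big\}.$$

This sequence is nondecreasing. Let $b$ be its limit and $U=\{i:b_i<\infty\}$. For $i\in U$ we have $\Phi_i(b)\le b_i$, so a minimizing fan lies in $U$. A nonempty $U$ would thus give (1) with $\mu'<\lambda^*$, which is impossible.

Hence, for some $n$, all entries of $b^{n+1}$ exceed 1. Then $b^n\le b^{n+1}\le\Phi(b^n)$. Replacing $\mu'$ by $\mu$ gives (2) for $b^n$. ■

Lemma 4: Let $\hat G$ come from a game in $\mathcal F_k$, and let $R=\{x:|\hat G_j(x)|\le\epsilon_j\text{ for all }j\}$ with $\epsilon_j>0$. If $\eta\ge\epsilon_i$, then $\pi_iR$ is a union of at most

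$$C\max_S\prod_{j\in S}\frac{\epsilon_j}{\eta}$$

sets of diameter at most $C\eta$. The maximum is over all fans into $i$, including the empty one, and $C$ depends only on $N$, $m$ and $L$.

Proof: List the other players as $j_1,\dots,j_{N-1}$ in order of decreasing $\epsilon_j$. Put $\rho_s=\max\{\epsilon_{j_s},\eta\}$ and $\rho_N=\eta$. Let $r_s$ be the rank of $\{j_1,\dots,j_s\}$, and let $X_s$ attain the minimum in Lemma 1, with $X_0=\emptyset$ and $r_0=0$.

By submodularity, $X_{s-1}\cup X_s$ attains the same minimum as $X_s$. We may therefore take the $X_s$ increasing. With $W_s=V\setminus X_s$, we then have $\partial X_s\subseteq W_{s-1}\cup\partial X_{s-1}$.

The functions $\hat G_j$, $j\in W_s$, depend only on the coordinates in $W_s\cup\partial X_s$. On $R$ they are bounded by $\rho_{s+1}$. Strong monotonicity in the coordinates $W_s$ gives

$$\|(x-x')_{W_s}\|\le C\big(\rho_{s+1}+\|(x-x')_{\partial X_s}\|\big)\qquad(x,x'\in R).\tag{3}$$

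For $s=1,\dots,N-1$ in turn, subdivide $R$ by a grid of mesh $\rho_{s+1}$ in the $r_s$ coordinates $\partial X_s$. By (3) for $s-1$, these coordinates vary by at most $C\rho_s$ on each existing piece. So each piece splits into at most $C(\rho_s/\rho_{s+1})^{r_s}$ parts.

At the end, $W_{N-1}=\{i\}$ and $\partial X_{N-1}$ is the set of in-neighbors of $i$. By (3), each piece has a projection of diameter at most $C\eta$. The number of pieces is at most

$$C\prod_s(\rho_s/\rho_{s+1})^{r_s}=C\prod_s(\rho_s/\eta)^{r_s-r_{s-1}}.$$

By the matroid property, the players $j_s$ with $r_s>r_{s-1}$ form a fan. Discarding those with $\epsilon_j\le\eta$ proves the claim. ■

Theorem 2: Let Assumptions 1–3 hold in the delayed model.

(a) For each $\lambda\in(0,\lambda^*)$ there are a unit-speed algorithm and a time $T_0$ such that, for every game in $\mathcal F_k$,

$$\|x(t)-x^*\|\le\exp(-e^{\lambda t})\qquad(t\ge T_0).$$

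The algorithm sends finitely many real numbers in each bounded time interval.

(b) For each $\lambda>\lambda^*$ and every unit-speed algorithm, there is a game in $\mathcal F_k$ such that

$$\|x(t)-x^*\|\ge\exp(-e^{\lambda t})\qquad\text{for all large }t.$$

Proof of (a): Take $\mu\in(\lambda,\lambda^*)$ and $b$ from Lemma 3. For a small $\delta>0$, put

$$h_{j,n}=\exp(-b_je^{\mu n\delta}),\qquad q_{ji}=1+\lceil d_{ji}/\delta\rceil.$$

In step $n$, player $j$ will visit finitely many points, one of which is within $h_{j,n}$ of $x^*$ in the coordinates $\pi_j$. It then broadcasts a report, consisting of these points and the Taylor polynomials of $G_j$ of degree $k-1$ at them. Each polynomial is within $C_0h_{j,n}^k$ of $G_j$ on the cube of radius $h_{j,n}$ about its point. Here $C_0\ge1$ depends only on the class.

Steps $0,\dots,n_0$ are carried out in a preliminary phase of fixed duration, by scanning the whole box and waiting for all reports. Every later step lasts $\delta$.

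At the start of step $n>n_0$, player $i$ holds report $n-q_{ji}$ of each player $j$. Fix a sequence of pseudo-gradients that is dense among those of $\mathcal F_k$ for locally uniform convergence. Player $i$ picks the first member $\hat G$ that matches each polynomial in these reports, on its cube, to within $2C_0h_{j,n-q_{ji}}^k$. One exists, because the true $G$ does so with half this tolerance. Since $G(x^*)=0$,

$$x^*\in R=\{x:|\hat G_j(x)|\le\epsilon_j\text{ for all }j\},\qquad\epsilon_j=3C_0h_{j,n-q_{ji}}^k.$$

The map $\hat G$ is a homeomorphism with a Lipschitz inverse. Hence $R$ is connected and has diameter at most $C\max_j\epsilon_j$.

Take a maximal $h_{i,n}$-separated subset of $\pi_iR$. Joining its points at distance at most $3h_{i,n}$ gives a connected graph. Player $i$ visits them all by traversing a spanning tree. By Lemma 4 with $\eta=3C_0h_{i,n-1}$, this tour has length at most

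$$C\eta\,(\eta/h_{i,n})^N\max_S\prod_{j\in S}\frac{\epsilon_j}{\eta}.$$

As $n\to\infty$, the logarithm of this bound, divided by $e^{\mu n\delta}$, tends to

$$\max_S\Big[Nb_i(1-e^{-\mu\delta})+(|S|-1)b_ie^{-\mu\delta}-k\sum_{j\in S}e^{-\mu q_{ji}\delta}b_j\Big].$$

By (2), this is negative for small $\delta$. So the tour lengths tend to zero.

The moves between consecutive tours also tend to zero, because both sets $R$ contain $x^*$. The move to the first tour is made in the preliminary phase. For large $n_0$, every later step therefore fits into time $\delta$ at unit speed, uniformly over $\mathcal F_k$.

Let $x_i$ join the $i$th entry of $y_i$ during the preliminary phase and follow it afterwards. The diameter bound gives $\|x(t)-x^*\|\le C\exp(-ce^{\mu t})$ for some $c>0$. Since $\mu>\lambda$, (a) follows.

Proof of (b): Take $\mu\in(\lambda^*,\lambda)$. Some knot satisfies (1) strictly at $\mu$. Choose $\delta>0$ so small that $q_{ji}=\lfloor d_{ji}/\delta\rfloor\ge1$ for $j\ne i$ and

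$$\gamma_i:=(|S_i|-1)b_i-k\sum_{j\in S_i}e^{-\mu q_{ji}\delta}b_j>0\qquad(i\in U).$$

Removing from $S_i$ a player with $ke^{-\mu q_{ji}\delta}b_j\ge b_i$ does not decrease $\gamma_i$, and $\gamma_i>0$ forces $|S_i|\ge2$. We may thus assume

$$ke^{-\mu q_{ji}\delta}b_j<b_i\qquad(j\in S_i).\tag{4}$$

*A random game.* Put $h_{j,n}=\exp(-b_je^{\mu n\delta})$ and $a_{j,n}=h_{j,n}^k/n^2$. Start from the quadratic game with $G(x)=Hx$. For each $j\in U$, add to $J_j$ the sum

$$\sum_{n\ge n_0}\ \sum_{c}\ \xi_{j,n,c}\,a_{j,n}\,B_{j,c,h_{j,n}}.$$

Here $c$ runs over the cubic lattice of mesh $h_{j,n}$ in the coordinates $\pi_j$. The coefficients $\xi_{j,n,c}$ are independent and uniform on $[-1,1]$.

The bumps of one level have bounded overlap. So the added term has $C^{k+1}$ norm $O(1/n_0)$, and for large $n_0$ every realization is in $\mathcal F_k$. Constants $C$ below do not depend on $n$ or $n_0$.

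Let $n_1=n_0+\max q_{ji}$ and $\tau_n=(n-n_1)\delta$. For $i\in U$, let $E_{i,n}$ be the event that

$$\|\pi_i(y_i(s)-x^*)\|_\infty\le4h_{i,n}\quad\text{for some }s\in[0,\tau_n].$$

It is empty for $n<n_1$.

*The estimates stay away from the NE.* Fix $i\in U$ and $n\ge n_1$. Write $S=S_i$, $h=h_{i,n}$ and $n_j=n-q_{ji}$. We claim that

$$\Pr\Big(E_{i,n}\setminus\bigcup_{j\in S}E_{j,n_j}\Big)\le C\Big(\frac{\tau_n}{h}+2\Big)\prod_{j\in S}\frac{h}{a_{j,n_j}}.\tag{5}$$

Cover $[0,\tau_n]$ by at most $\tau_n/h+2$ grid times with spacing at most $h$. On $E_{i,n}$, some grid time $s$ satisfies $\|\pi_i(y_i(s)-x^*)\|_\infty\le5h$. It suffices to bound the probability for one fixed $s$.

By Lemma 2 and the smallness of the perturbation, $z\mapsto(G_{V\setminus S}(z),z_{S'})$ is a bi-Lipschitz bijection. Define $z$ by

$$G_{V\setminus S}(z)=0,\qquad z_{S'}=y_i(s)_{S'}.$$

On the event under study, $\|z-x^*\|\le Ch$. Consequently,

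$$|G_j(z)|\le Ch\qquad(j\in S).\tag{6}$$

For $j\in S$, let $c_j$ be the lattice point of level $n_j$ nearest to $\pi_jz$, with ties broken by a fixed rule. By (4), $Ch\le h_{j,n_j}$ once $n_0$ is large. The cube of radius $2h_{j,n_j}$ about $c_j$ then lies within $4h_{j,n_j}$ of $\pi_jx^*$. Also, $s-d_{ji}\le\tau_{n_j}$. So, outside $E_{j,n_j}$, the curve $\pi_jy_j$ avoids this cube up to time $s-d_{ji}$.

For a tuple $\mathbf c=(c_j)_{j\in S}$, let $A_{\mathbf c}$ be the event that these are the nearest lattice points and that all these avoidances hold. The events $A_{\mathbf c}$ are disjoint.

On $A_{\mathbf c}$, change the $|S|$ coefficients $\xi_{j,n_j,c_j}$ arbitrarily. By (C), this changes neither $y_i(s)$ nor any $y_j$ up to time $s-d_{ji}$. It does not change $G_{V\setminus S}$ either. Hence the event $A_{\mathbf c}$, and the value of $z$ on it, do not depend on these coefficients.

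On $A_{\mathbf c}$, the value $G_j(z)$ is affine in $\xi_{j,n_j,c_j}$ with slope $a_{j,n_j}$, and it does not involve the other $|S|-1$ coefficients. Integrating over these coefficients first gives

$$\Pr\big(A_{\mathbf c}\text{ and }(6)\big)\le\Pr(A_{\mathbf c})\prod_{j\in S}\frac{Ch}{a_{j,n_j}}.$$

Summing over $\mathbf c$ and $s$ proves (5).

The right side of (5) is at most $Cn^{2N+1}\exp(-\gamma_ie^{\mu n\delta})$. If any $E_{i,n}$ occurs, then one with the least $n$ is counted in (5). For large $n_0$, the probability that any of them occurs is therefore below $1/4$.

*The actions stay away from the NE.* Fix two players $j,l\in U$, and put $h=(a_{j,n}a_{l,n})^2$. Repeat the preceding argument with $z=x(s)$, using the level-$n$ coefficients of $j$ and $l$ and avoidance up to time $s$. By (C), changing unvisited bumps does not change the run up to time $s$.

It follows that, outside $E_{j,n}\cup E_{l,n}$, the curve $x([0,\tau_n])$ comes within $h$ of $x^*$ with probability at most

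$$C\Big(\frac{\tau_n}{h}+2\Big)\frac{h^2}{a_{j,n}a_{l,n}}\le C(\tau_n+2)\,a_{j,n}a_{l,n}.$$

The sum over $n\ge n_1$ is below $1/4$ for large $n_0$. Hence some realization satisfies

$$\|x(t)-x^*\|\ge(a_{j,n}a_{l,n})^2\qquad\text{for all }n\ge n_1\text{ and }t\le\tau_n.$$

Taking $n=n_1+\lceil t/\delta\rceil$ gives $\|x(t)-x^*\|\ge\exp(-C'e^{\mu t})$ with $C'$ independent of $t$. Since $\mu<\lambda$, (b) follows. ■

Remark 2: The lower bounds allow unlimited memory, computation and message size, and they permit observation of cost values. They do rely on local access to the costs. They do not apply to a class of quadratic or analytic games, where one germ determines a whole cost function. Nor do they cover measurements at the true action profile, as in [16], which form an instantaneous channel.

Remark 3: Our algorithms use synchronized clocks and know $\mathcal I$, the delays and the class constants. We do not claim Lyapunov stability for them. The algorithm of Theorem 2 shows that $\lambda^*$ is sharp, but it is not computationally efficient and its messages can grow without bound.

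**Examples:** The exponent can be computed directly from (1), and it does not depend on $m$ or $L$.

Suppose that every player has exactly $\Delta\ge2$ in-neighbors and that $d_{ji}=\tau$ for all $j\neq i$. Fans have at most $\Delta$ members, so (1) at the smallest weight gives $e^{\lambda\tau}\ge k\Delta/(\Delta-1)$. Equal weights on the in-neighborhoods attain this bound. Thus

$$\lambda^*=\frac1\tau\ln\frac{k\Delta}{\Delta-1}.$$

For unrestricted interactions, as in [2], we have $\Delta=N-1$. Two players can then settle exactly in a fixed time under any delay. For $N\ge3$, the optimal growth factor of the number of correct digits is $k(N-1)/(N-2)$ per delay. For three players with $k=1$, this factor is 2.

Next, let an odd number $N\ge3$ of players interact and communicate along an undirected ring, with delay $\tau$ per link. Fans have at most two members, and the two players farthest from $i$ form a fan into $i$. The same argument gives

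$$\lambda^*=\frac{2\ln(2k)}{(N-1)\tau}.$$

If one interaction edge is deleted, the graph becomes a path, and Theorem 1 gives exact convergence in a fixed time.

**Conclusion:** Under Assumptions 1–3, exact fixed-time NE seeking is compatible with delay or Zeno-free triggering if and only if the interaction digraph has no knot. When a knot is present, the optimal delayed unit-speed error is $\exp(-e^{(\lambda^*+o(1))t})$, in the sense of Theorem 2. Optimal rates for vector actions, and for channels that limit both delay and bandwidth, are not addressed here.
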